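# Identifying the Koopman spectrum that EDMD computes from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman spectrum of a chaotic map depends on the function space, yet extended dynamic mode decomposition (EDMD) is never told which space to use. We prove that, for smooth expanding circle maps, the amount of data makes this choice. Take the Fourier modes of order at most $N$ and $M=N^{2s+o(1)}$ snapshots, with Gaussian output noise of any fixed positive size. Then the EDMD eigenvalues converge in the Hausdorff metric to the entire spectrum of the Koopman operator on the Sobolev space $H^{-s}$. This holds for equidistant nodes when $s>1/2$, and for independent nodes or a single trajectory when $s>1$. The eigenvalues usually regarded as pollution fill the essential disc of that space, according to a fractional Weyl law. We also obtain the exact exponent of the sample size at which each Ruelle resonance separates from the disc.

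## 1. Introduction

Let $S$ be a $C^\infty$ map of the circle $\mathbb T=\mathbb R/\mathbb Z$ with $\min|S'|>1$. Its Koopman operator and the adjoint transfer (Frobenius–Perron) operator are
$$
\mathcal Kf=f\circ S,\qquad \mathcal Lf(y)=\sum_{S(x)=y}\frac{f(x)}{|S'(x)|}.
$$
These operators have many spectra. On $L^2$, the spectrum of $\mathcal K$ is the closed unit disc. On the larger spaces $H^{-t}$ the disc shrinks as $t$ grows, uncovering isolated eigenvalues. These are the Ruelle resonances, which govern the decay of correlations. A computed eigenvalue can therefore be called spurious only after a space has been fixed.

**Dynamic Mode Decomposition.** EDMD [21] fits a matrix to snapshots of the dynamics by least squares, and residuals [7] are used to validate its eigenvalues. Herwig, Colbrook, Junge, Koltai and Slipantschuk [14] developed such a residual for $\mathcal L$. Their experiments with Blaschke products show that the verdict on an eigenvalue changes between $L^2$, negative Sobolev spaces and a dual Hardy space. They draw attention to the resulting difficulty in saying what the "true" Koopman spectrum is.

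We ask which spectrum the algorithm itself converges to when the dictionary and an imperfect data set grow together. The closest earlier results concern three other regimes.

- *Exact data on a grid.* For analytic expanding circle maps, EDMD converges to the resonances once $M$ exceeds a multiple of $N$ [5, 19]. For interval maps, [1] uses exponentially many nodes.
- *Infinite data.* Wormell [22] proves convergence to the resonances for analytic maps and sampling densities, taking $M\to\infty$ first. She leaves open how the sampling error depends on the size of the dictionary.
- *Finite data.* Error bounds for the EDMD matrix are available; see [10] and its references. For a fixed dictionary, the sampling pseudospectrum of [23] gives regions in which eigenvalues are unlikely. These results do not identify a limit set as the dictionary grows.

**Contributions of this Paper.** We determine the joint limit. For the EDMD matrix $K$ built from $M=N^{2s+o(1)}$ noisy snapshots, Theorem 3.4 gives
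$$
\sigma(K)\longrightarrow\sigma\big(\mathcal K|_{H^{-s}}\big)\qquad\text{in the Hausdorff metric, in probability.}
$$
Relative to $H^{-s}$ there is thus neither spectral pollution nor spectral invisibility. The limit does not depend on the noise level or the sampling density. The theorem also counts the eigenvalues near each nonzero point of the disc. Its conclusions outside the disc hold for noise-free data as well.

Filling the disc is the main difficulty. Only $o(N)$ eigenvalues stay away from the origin, so results on limiting empirical measures, such as [20], do not see them. Nor does a large resolvent suffice. For randomly perturbed banded Toeplitz matrices, Basak and Zeitouni [6] show that the outliers form a locally finite point process, independent of the noise exponent.

Our argument follows the volume by which the resolvent expands a suitable subspace. This volume grows as the spectral parameter moves inwards, until it meets a ceiling imposed by the noise. Its logarithm then fails to be subharmonic, which forces many eigenvalues to lie nearby. Counting eigenvalues of random perturbations by potential theory is an established method; see [12]. Other borrowed ideas are credited where they are used.

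**Spectral Theory and Notation.** Put $e_k(x)=e^{2\pi ikx}$, $\langle k\rangle=(1+k^2)^{1/2}$, $\Lambda e_k=\langle k\rangle e_k$ and $\|f\|_{H^t}=\|\Lambda^tf\|$. An unmarked norm is that of $L^2$, whose inner product is antilinear in the first argument. Operator and Frobenius norms are written $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

The projection onto $V_N=\operatorname{span}\{e_k:|k|\le N\}\simeq\mathbb C^{2N+1}$ is $\Pi$, and $P_J$ projects onto the modes $|k|\ge J$. Constants $c,C>0$ do not depend on $N$. The abbreviation "whp" means with probability tending to one as $N\to\infty$, and $o_P,O_P$ denote orders in probability.

We use two standard facts about the essential spectral radius $r_{\rm ess}$, outside which the spectrum consists of isolated eigenvalues of finite multiplicity.

1. If $\|\mathcal Q^nf\|_{H^t}\le r_n\|f\|_{H^t}+C_n\|f\|_{H^{t-1/2}}$ for all $n$, then $r_{\rm ess}(\mathcal Q|_{H^t})\le\liminf r_n^{1/n}$ [13].
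2. Suppose an operator is bounded on two Banach spaces, one densely and continuously embedded in the other. Outside both essential spectral radii, its eigenvalues and their multiplicities agree on the two spaces [4, Lemma A.1].

## 2. Expanding Maps and Their Data-driven Approximation

### 2.1. The Spectrum on Sobolev Spaces

For each $t\in\mathbb R$, Ruelle's theorem [16] gives a number $\rho(t)>0$ and a smooth positive function $\varphi_t$ with $\mathcal L(|S'|^{-2t}\varphi_t)=\rho(t)^2\varphi_t$. Iterating, and using $\mathcal L(f\,\mathcal Kg)=g\,\mathcal Lf$, we obtain
$$
c\,\rho(t)^{2n}\le\mathcal L^n\big(|(S^n)'|^{-2t}\big)\le C\rho(t)^{2n},
\qquad
\rho(t)=\lim_{n\to\infty}\Big(\int_{\mathbb T}|(S^n)'|^{-2t}\Big)^{1/2n}.\tag{2.1}
$$
For $t'>t$, the ratio $\rho(t')/\rho(t)$ lies between $(\max|S'|)^{t-t'}$ and $(\min|S'|)^{t-t'}$. Hence $\rho$ is a decreasing homeomorphism of $\mathbb R$ onto $(0,\infty)$, with $\rho(0)=1$. For $z\neq0$, define $\tau(z)$ by
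$$
\rho(\tau(z))=|z|.
$$

Let $a$ be smooth and set $p=\mathcal L^n(|a|^2|(S^n)'|^{2t})$. Distinct local inverse branches of $S^n$ have disjoint ranges. Pseudolocality and coordinate invariance [15, §18.1] therefore show that $\mathcal L^n\bar a\Lambda^{2t}a\mathcal K^n$ is a pseudodifferential operator with principal symbol $p(y)|k|^{2t}$. It differs from $\Lambda^tp\Lambda^t$ by an operator of order $2t-1$, so
$$
\|a\,\mathcal K^nf\|_{H^t}^2\le\big\|\mathcal L^n(|a|^2|(S^n)'|^{2t})\big\|_\infty\|f\|_{H^t}^2+C_{a,n,t}\|f\|_{H^{t-1/2}}^2.\tag{2.2}
$$
In particular, $r_{\rm ess}(\mathcal K|_{H^{-t}})\le\rho(t)$; compare [3, Chapter 2]. The eigenvalues outside this radius do not change when $t$ increases. Their union over $t>0$ is the set $\mathcal R$ of *resonances*, which is bounded and can accumulate only at $0$.

Inside the disc we construct eigenfunctions of $\mathcal L$ from a right inverse. This device is classical [8, 11], but we need a quantitative version.

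**Lemma 2.1.** *For $t>0$ there is a smooth, nowhere vanishing function $a_t$ with the following property. For every $|z|<\rho(t)$ and every trigonometric polynomial $f$, some $\phi\in H^t$ satisfies*
$$
\mathcal L\phi=\bar z\phi,\qquad\|\phi\|_{H^t}\le C_z\|f\|_{H^t},\qquad\langle\phi,a_t\mathcal Kf\rangle\ge c\|f\|^2.
$$
*Consequently,*
$$
\Sigma_t:=\sigma(\mathcal K|_{H^{-t}})=\{|z|\le\rho(t)\}\cup\mathcal R.\tag{2.3}
$$

*Proof.* Put $q=|S'|^{-2t}\varphi_t/(\rho(t)^2\mathcal K\varphi_t)$ and $Qf=q\,\mathcal Kf$. Then $\mathcal Lq=1$, so $\mathcal LQ=I$. Moreover, $Q^n=q_n\mathcal K^n$ with $0<q_n\le C\rho(t)^{-2n}|(S^n)'|^{-2t}$. By (2.1),
$$
\mathcal L^n(q_n^2)\le\mathcal L^n\big(q_n^2|(S^n)'|^{2t}\big)\le C\rho(t)^{-2n}.
$$
Together with (2.2), this gives $r_{\rm ess}(Q|_{H^t})\le1/\rho(t)$. It also gives $\|Q^nf\|\le C\rho(t)^{-n}\|f\|$, which excludes larger eigenvalues. Thus $I-\bar zQ$ is invertible on $H^t$.

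Let $d=|\deg S|\ge2$ and
$$
\chi=|S'|\big(e_1-d^{-1}\mathcal K\mathcal L(|S'|e_1)\big).
$$
Then $\mathcal L\chi=0$. The subtracted term is an average of $d$ distinct numbers of modulus one, so $\chi$ vanishes nowhere.

Set $a_t=\chi/q$ and $\phi=(I-\bar zQ)^{-1}(\chi\mathcal Kf)$. The norm bound is immediate. Applying $\mathcal L$ to $\phi=\chi\mathcal Kf+\bar zQ\phi$ gives the eigenvalue equation. Since $\langle Q\phi,a_t\mathcal Kf\rangle=\langle\phi,f\mathcal L\chi\rangle=0$, we have
$$
\langle\phi,a_t\mathcal Kf\rangle=\int q^{-1}|\chi|^2|\mathcal Kf|^2\ge c\|f\|^2.
$$
For $f=1$, the nonzero function $\phi$ annihilates the range of $z-\mathcal K$ on $H^{-t}$. This proves (2.3). ∎

### 2.2. EDMD with Noisy Snapshots

We allow three choices of nodes $x_1,\dots,x_M$, each with a smooth positive limiting density $h$.

- **(E)** The nodes are equidistant, $x_i=i/M$, and $h=1$.
- **(I)** The nodes are independent with density $h$.
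- **(T)** The node $x_1$ is uniform, $x_{i+1}=S(x_i)$, and $h$ is the invariant density.

Let $(\Psi_X)_{ik}=e_k(x_i)$ and $(\Psi_Y)_{ik}=e_k(S(x_i))$ for $|k|\le N$. Each output is recorded with an independent error. That is, we observe $\Psi_Y+\eta\,\Xi$, where $\eta\ge0$ is fixed and $\Xi$ has independent standard complex Gaussian entries, independent of the nodes. This is additive sensor noise of the kind studied in [9], applied here to the outputs only.

The EDMD matrix is
$$
K=G^{-1}A,\qquad G=\tfrac1M\Psi_X^*\Psi_X,\qquad A=\tfrac1M\Psi_X^*(\Psi_Y+\eta\,\Xi).
$$
The infinite-data counterparts of $G$ and $A$ are $\mathbf G=\Pi h\Pi$ and $\mathbf A=\Pi h\mathcal K\Pi$, acting on $V_N$. Both are uniformly bounded, and $\mathbf G\ge\min h$. From now on,
$$
M=N^{2s+o(1)},\qquad s>\tfrac12.
$$

**Lemma 2.2.** *Uniformly in $|k|\le N$ and deterministic $f\in V_N$,*
$$
\mathbb E|\langle e_k,(G-\mathbf G)f\rangle|^2+\mathbb E|\langle e_k,(A-\mathbf A)f\rangle|^2\le N^{-2s+o(1)}\|f\|^2.\tag{2.4}
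$$

*Proof.* The noise contributes $\eta^2\|f\|^2/M$. It remains to bound the quadrature error for $\psi=\bar e_kf$ and $\psi=\bar e_k\mathcal Kf$. Both satisfy $\|\psi\|_{H^p}\le C_pN^p\|f\|$ for every integer $p\ge0$.

In case (E), the error is at most $\sum_{j\ne0}|\hat\psi(jM)|\le C_p(N/M)^p\|f\|$ for every $p\ge1$. In case (I), its variance is at most $C\|f\|^2/M$.

In case (T), we may give $x_1$ the density $h$ at the cost of a constant factor. The autocovariance of $\psi$ at lag $n$ is at most $C\|\psi\|^2$. By exponential mixing [16], it is also at most $C\theta^n\|\psi\|_{C^1}^2\le C\theta^nN^4\|f\|^2$ for some $\theta<1$. Summing the smaller of the two bounds gives variance at most $C\|f\|^2\log N/M$. ∎

For $s>1$ it follows that
$$
\mathbb E\|G-\mathbf G\|_F^2+\mathbb E\|A-\mathbf A\|_F^2\le N^{2-2s+o(1)}\to0.\tag{2.5}
$$
The events
$$
\mathcal E_0=\{\|G-\mathbf G\|_{op}\le\tfrac12\min h\},\qquad\mathcal E=\mathcal E_0\cap\{\|A-\mathbf A\|_{op}\le1\}
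$$
then hold whp. The first depends only on the nodes. On the second, $\|K\|_{op}\le C$.

### 2.3. The Infinite Data Limit

Write $T(z)=z\mathbf G-\mathbf A$. We need upper and lower bounds on its inverse with matching exponents.

**Lemma 2.3.** *Let $t>0$ and let $Z\subset\mathbb C\setminus\Sigma_t$ be compact. For large $N$, the matrix $T(z)$ is invertible on $Z$, and*
$$
\|T(z)^{-1}f\|\le CN^t\|f\|_{H^{-t}}\qquad(z\in Z,\ f\in V_N).\tag{2.6}
$$
*In a sufficiently small fixed disc about a resonance, the number of zeros of $\det T$ eventually equals the algebraic multiplicity of that resonance.*

*Proof.* Let $\mathcal K_h=h\mathcal Kh^{-1}$. Its matrix entries are
$$
\langle e_j,\mathcal K_he_k\rangle=\int\frac h{h\circ S}\,e^{2\pi i(kS(x)-jx)}\,dx.
$$
For $|j|<|k|$ we have $|S'-j/k|\ge\min|S'|-1>0$. Repeated integration by parts bounds the entry by $C_p|k|^{-p}$ for every $p$. Hence
$$
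\Pi\mathcal K_h(I-\Pi)=O(N^{-\infty})\tag{2.7}
$$
between any two Sobolev spaces, where $O(N^{-\infty})$ means $O(N^{-p})$ for every $p$.

Let $R(z)$ be the resolvent of $\mathcal K_h$ on $H^{-t}$. On $V_N$, (2.7) gives
$$
T(z)=(z-\Pi\mathcal K_h\Pi)\mathbf G+O(N^{-\infty}),\qquad(z-\Pi\mathcal K_h\Pi)\,\Pi R(z)\Pi=I+O(N^{-\infty}).
$$
Since $\|\Pi R(z)f\|\le CN^t\|f\|_{H^{-t}}$, we conclude that
$$
T(z)^{-1}=\mathbf G^{-1}\Pi R(z)\Pi+O(N^{-\infty}).
$$
This proves (2.6).

For the last claim, take $t$ so large that the disc lies in $\{|z|>\rho(t)\}$. Let $P$ be the corresponding finite-rank Riesz projection of $\mathcal K_h$. The number of zeros is
$$
\frac1{2\pi i}\oint\operatorname{tr}\big(\mathbf GT(z)^{-1}\big)\,dz=\operatorname{tr}(\Pi P\Pi)+o(1),
$$
which tends to the rank of $P$. ∎

**Lemma 2.4.** *Let $t'>0$, $0<\beta<1$ and $J=\lceil N^\beta\rceil$. For large $N$ there is a deterministic subspace $U\subset V_N$ of dimension $J$ such that, for all $u\in U$,*
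$$
\|u\|_{H^{-t}}\le C_tJ^{-t}\|u\|\qquad\text{for each }t\ge0,\tag{2.8}
$$
*and, for each fixed $z\notin\mathcal R$ with $0<|z|<\rho(t')$ and $N$ large,*
$$
\|T(z)^{-1}u\|\ge c_z(N/J)^{t'}\|u\|.\tag{2.9}
$$

*Proof.* Let $U$ consist of the functions $u=\Pi(ha_{t'}\mathcal Kf)$ with $f\in\operatorname{span}\{e_{J+1},\dots,e_{2J}\}$. The norm of $ha_{t'}\mathcal Kf$ is comparable to $\|f\|$, and $\Pi$ removes a part of norm at most $C(J/N)\|f\|$. So $\|u\|$ is comparable to $\|f\|$, and $\dim U=J$. Boundedness of $\mathcal K$ on $H^{-t}$ gives (2.8).

Take $\phi$ from Lemma 2.1 with exponent $t'$, and put $\psi=(I-\Pi)(\phi/h)$. Then $\|\psi\|\le C(J/N)^{t'}\|f\|$, and
$$
|\langle\phi/h,u\rangle|=|\langle\phi,a_{t'}\mathcal Kf\rangle-\langle\psi,ha_{t'}\mathcal Kf\rangle|\ge c\|f\|^2.
$$
Now write $u=T(z)v=\Pi h(z-\mathcal K)v$. Since $\langle\phi,(z-\mathcal K)v\rangle=0$,
$$
|\langle\phi/h,u\rangle|=|\langle\psi,h(z-\mathcal K)v\rangle|\le C(J/N)^{t'}\|f\|\,\|v\|.
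$$
Comparing the two estimates proves (2.9). ∎

## 3. The Limit Spectrum of EDMD

The eigenvalues of $K$ are the zeros of $\det\widehat T$, where
$$
\widehat T(z)=zG-A=(I+W(z))\,T(z),\qquad W=(\widehat T-T)T^{-1}.
$$
The proofs in this section are written for $s>1$. Appendix A supplies the changes for equidistant nodes and $1/2<s\le1$.

### 3.1. Beyond Operator Norm Estimates

It is natural to try ordinary perturbation theory on $H^{-s}$. However, a Gaussian matrix with entries of size $N^{-s}$ has norm of order $N^{1/2}$ on that space, so the perturbation diverges. We work instead with the relative error $W$, measured in $H^{-1/2}$ whatever the value of $s$. Define
$$
Y_J(z)=\Lambda^{-1/2}W(z)P_J\Lambda^{1/2}.
$$

**Lemma 3.1.** *Let $t>1$. Uniformly for $J\ge0$ and $z$ in a compact subset of $\mathbb C\setminus\Sigma_t$,*
$$
\big(\mathbb E\|Y_J(z)\|_F^2\big)^{1/2}+\mathbb E|\operatorname{tr}Y_J(z)|\le N^{t-s+o(1)}\langle J\rangle^{1-t}.\tag{3.1}
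$$

*Proof.* Apply (2.4) to the deterministic vector $T(z)^{-1}e_l$. By (2.6),
$$
\mathbb E|W_{kl}|^2\le N^{2(t-s)+o(1)}\langle l\rangle^{-2t}.
$$
For the Frobenius norm, multiply by $\langle l\rangle/\langle k\rangle$ and sum over $|k|\le N$ and $|l|\ge J$. The sum over $k$ costs only a factor $C\log N$. For the trace, sum the resulting bound on $\mathbb E|W_{ll}|$ over $|l|\ge J$. ∎

When $J=\lceil N^\beta\rceil$, the right side of (3.1) equals $J^{1/2}N^{g(t,\beta)+o(1)}$, where
$$
g(t,\beta)=(1-\beta)t+\tfrac\beta2-s.
$$
For $0<|z|<\rho(s)$, set
$$
\alpha(z)=\frac{\tau(z)-s}{\tau(z)-1/2},\qquad\text{so that}\qquad g(\tau(z),\beta)=\big(\tau(z)-\tfrac12\big)\big(\alpha(z)-\beta\big).\tag{3.2}
$$
The function $\alpha$ is continuous, takes values in $(0,1)$, and is strictly decreasing in $|z|$.

### 3.2. Volumes of the Resolvent

For a matrix $X$ and a subspace $U$, let $\operatorname{vol}(X|_U)$ be the product of the singular values of $X|_U$. In this subsection $\eta>0$, and
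$$
\delta=\eta\Big(\frac{\min h}{2M}\Big)^{1/2}=N^{-s+o(1)}.
$$
The first lemma is the ceiling imposed by the noise. Its proof iterates the row-distance argument of smoothed analysis [17].

**Lemma 3.2.** *For every $z\in\mathbb C$ and every deterministic subspace $U\subset V_N$ of dimension $J$,*
$$
\mathbb E\big[1_{\mathcal E_0}\operatorname{vol}(\widehat T(z)^{-1}|_U)\big]\le\Big(\frac3{\delta\sqrt J}\Big)^J.
$$
*In particular, for each fixed $z$, we have $\|\widehat T(z)^{-1}\|_{op}\le N^{s+2}$ whp.*

*Proof.* Condition on nodes for which $\mathcal E_0$ holds. The columns of $\eta M^{-1}\Psi_X^*\Xi$ are then independent Gaussian vectors with covariance $\eta^2G/M\ge\delta^2I$. We split off an independent Gaussian summand and condition on it. This reduces the problem to $\widehat T(z)=B+\delta\Gamma$, with $B$ fixed and $\Gamma$ a standard complex Gaussian matrix. Such a matrix is almost surely invertible.

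By unitary invariance, we may assume that the first $J$ basis vectors span $U$. Let $r_j$ be the rows of $\widehat T(z)$, viewed as functionals, and let $c_j$ be the columns of its inverse. Put
$$
Z_j=\bigcap_{i>j}\ker r_i=\operatorname{span}\{c_1,\dots,c_j\}.
$$
Since $r_j(c_j)=1$, the distance from $c_j$ to $Z_{j-1}$ is $\|r_j|_{Z_j}\|^{-1}$. The volume is the product of these distances over $j\le J$.

Given the later rows, $r_j|_{Z_j}$ is a fixed vector plus $\delta\gamma_j$, with $\gamma_j$ standard Gaussian in $\mathbb C^j$. Translating a centred ball can only decrease its Gaussian measure [2]. The conditional expectation of $\|r_j|_{Z_j}\|^{-1}$ is therefore at most
$$
\delta^{-1}\mathbb E\|\gamma_j\|^{-1}\le\delta^{-1}\sqrt{\pi/j}.
$$
Integrating out $r_1,\dots,r_J$ in turn and using $J!\ge(J/e)^J$ proves the bound. For the last assertion, take $J=1$, sum over the basis vectors, and apply Markov's inequality. ∎

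The second lemma shows that, when $\beta>\alpha(z)$, the errors in the data hardly affect the resolvent on most of the test space.

**Lemma 3.3.** *Let $z\notin\mathcal R$ with $0<|z|<\rho(s)$, and let $\alpha(z)<\beta<1$. Put $\kappa=-g(\tau(z),\beta)/2>0$. Let $J$ and $U$ be as in Lemma 2.4, for any $t'>0$. Then whp there is a subspace $U'\subset U$ of codimension $o(J)$ such that*
$$
\|\widehat T(z)^{-1}u-T(z)^{-1}u\|\le N^{-\kappa/2}(N/J)^{\tau(z)}\|u\|\qquad(u\in U').\tag{3.3}
$$

*Proof.* Put $t=\tau(z)+\epsilon$ and $J_1=\lceil N^{\beta-\epsilon}\rceil$, with $\epsilon\in(0,\beta)$ so small that
$$
2g(t,\beta-\epsilon)\le-3\kappa,\qquad\epsilon(1+t)<\kappa/2.\tag{3.4}
$$
By Lemma 3.1, $\mathbb E\|Y_{J_1}\|_F^2\le JN^{-3\kappa+o(1)}$. Hence, whp, at most $JN^{-\kappa/2}$ singular values of $Y_{J_1}$ exceed $N^{-\kappa}$.

For $u\in U$ write $y=(I+W)^{-1}u$. Define $U'$ by the following linear conditions:

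- both $u$ and $y$ lie in the range of $P_{J_1}$;
- $\Lambda^{-1/2}y$ is orthogonal to the right singular vectors of $Y_{J_1}$ with singular values above $N^{-\kappa}$.

There are at most $4J_1+JN^{-\kappa/2}=o(J)$ conditions. For $u\in U'$,
$$
\|u-y\|_{H^{-1/2}}=\|Y_{J_1}\Lambda^{-1/2}y\|\le N^{-\kappa}\|y\|_{H^{-1/2}}.
$$
By the triangle inequality and (2.8), this is at most $CN^{-\kappa}J^{-1/2}\|u\|$. Since $u-y$ has no modes below $J_1$, (2.6) gives
$$
\|T^{-1}(y-u)\|\le CN^tJ_1^{1/2-t}N^{-\kappa}J^{-1/2}\|u\|\le C(N/J)^{\tau(z)}N^{\epsilon(1+t)-\kappa}\|u\|.
$$
Finally, $T^{-1}y=\widehat T^{-1}u$, so (3.4) yields (3.3). ∎

### 3.3. Convergence Theorem

Let $\mathcal N(\Omega)$ be the number of eigenvalues of $K$ in $\Omega$, counted with algebraic multiplicity.

**Theorem 3.4.** *Let $S$ be a $C^\infty$ circle map with $\min|S'|>1$, and let $M=N^{2s+o(1)}$. Assume that $s>1/2$ in case (E), and that $s>1$ in cases (I) and (T).*

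**(a)** *Let $\eta\ge0$. Every open neighbourhood of $\Sigma_s$ contains $\sigma(K)$ whp. If $\lambda$ is a resonance with $|\lambda|>\rho(s)$ and $D$ is a sufficiently small disc about it, then whp $\mathcal N(D)$ equals the algebraic multiplicity of $\lambda$.*

**(b)** *Let $\eta>0$. If $\Omega\subset\mathbb C$ is open and $r=\operatorname{dist}(0,\Omega)$ lies in $(0,\rho(s))$, then*
$$
\frac{\log\mathcal N(\Omega)}{\log N}\longrightarrow\frac{\tau(r)-s}{\tau(r)-1/2}\qquad\text{in probability.}
$$

**(c)** *Let $\eta>0$. Then the Hausdorff distance between $\sigma(K)$ and $\sigma(\mathcal K|_{H^{-s}})$ tends to zero in probability.*

*Proof.* **Step 1: outside the disc.** Let $Z\subset\mathbb C\setminus\Sigma_s$ be compact. Choose $t\in(1,s)$ such that a compact neighbourhood $Z'$ of $Z$ avoids $\Sigma_t$. For large $N$, the matrix $Y_0$ is holomorphic near $Z'$. The mean value inequality and Lemma 3.1 give
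$$
\mathbb E\sup_Z\|Y_0\|_F^2\le C\int_{Z'}\mathbb E\|Y_0\|_F^2\longrightarrow0.
$$
Since $W$ is similar to $Y_0$, whp the matrix $(I+\theta W)T=(1-\theta)T+\theta\widehat T$ is invertible on $Z$ for every $\theta\in[0,1]$.

As $\|K\|_{op}\le C$ whp, this proves the first claim of (a). For the second, take $Z=\partial D$. By the argument principle, the number of zeros of the determinant in $D$ does not depend on $\theta$. Lemma 2.3 gives its value at $\theta=0$.

**Step 2: the upper bound in (b).** Choose $r_0<r$ such that the circle $|z|=r_0$ avoids $\mathcal R$. Choose $\beta\in(\alpha(r_0),1)$, and then $t>\tau(r_0)$ with $g(t,\beta)<0$. Put $J=\lceil N^\beta\rceil$.

For $|z|=r_0$, apply Hadamard's inequality to the columns of $I+Y_0$. On $\mathcal E$, each column with $|l|<J$ has norm at most $N^C$. Every other column has squared norm $1+2\operatorname{Re}(Y_J)_{ll}+\|Y_Je_l\|^2$. Therefore
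$$
\log|\det(I+W)|\le CJ\log N+|\operatorname{tr}Y_J|+\tfrac12\|Y_J\|_F^2.
$$
By Lemma 3.1, the average of the right side over the circle is $O_P(J\log N)$. By Jensen's formula, the average of the left side is
$$
\log\frac{\det G}{\det\mathbf G}+\sum_{\lambda\in\sigma(K)}\log^+\frac{|\lambda|}{r_0}-\sum_{\det T(\lambda)=0}\log^+\frac{|\lambda|}{r_0}.\tag{3.5}
$$
The last sum is bounded, by Lemma 2.3 and the bound $\|\mathbf G^{-1}\mathbf A\|_{op}\le C$. On $\mathcal E$, the first term equals
$$
\operatorname{tr}\big((G-\mathbf G)\mathbf G^{-1}\big)+O\big(\|G-\mathbf G\|_F^2\big).
$$
By (2.4), this trace has expected modulus at most $N^{1-s+o(1)}$. With (2.5), the first term is thus $o_P(1)$.

It follows that $\mathcal N(\Omega)\log(r/r_0)=O_P(N^\beta\log N)$. Since $\beta$ can be taken arbitrarily close to $\alpha(r)$, this is the upper bound.

**Step 3: the lower bound in (b).** Let $D$ be an open disc with centre $z_1$ whose closure lies in $\{0<|z|<\rho(s)\}\setminus\mathcal R$. We show that
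$$
\mathcal N(D)\ge N^{\alpha(z_1)}\quad\text{whp}.\tag{3.6}
$$
This suffices, because $\Omega$ contains such discs with $|z_1|$ arbitrarily close to $r$.

*Choice of parameters.* Write $\operatorname{av}$ for the average over $\partial D$, and put
$$
\Phi(\beta)=\operatorname{av}\max\{-g(\tau(z),\beta),0\}.
$$
At $\beta=\alpha(z_1)$, (3.2) gives $g(\tau(z_1),\beta)=0$ and $\Phi(\beta)>0$. By continuity, we can fix $\beta\in(\alpha(z_1),1)$ with $g(\tau(z_1),\beta)+\Phi(\beta)>0$. Let $\kappa_1=-g(\tau(z_1),\beta)/2$, and fix $t'>0$ such that
$$
\tau(z_1)-\kappa_1/2<t'<\tau(z_1),\qquad g(t',\beta)+\Phi(\beta)>0.\tag{3.7}
$$
Take $J$ and $U$ from Lemma 2.4, and define
$$
w(z)=\log\operatorname{vol}\big(\widehat T(z)^{-1}|_U\big),\qquad\omega(z)=\frac{w(z)}{J\log N}+\frac\beta2-s.
$$
For each fixed $z$, all singular values of $\widehat T(z)^{-1}|_U$ lie in $[c,N^{s+2}]$ whp, by $\mathcal E$ and Lemma 3.2. Any $o(J)$ of them therefore contribute $o(1)$ to $\omega(z)$.

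*The centre.* By (3.7), the error (3.3) at $z_1$ is negligible compared with (2.9). The min–max principle shows that, whp, all but $o(J)$ of the singular values are at least $c(N/J)^{t'}$. Hence
$$
\omega(z_1)\ge g(t',\beta)-o_P(1).\tag{3.8}
$$

*The boundary.* Suppose that $z\in\partial D$ and $g(\tau(z),\beta)<0$. Let $t>\tau(z)$. By (2.6), (2.8) and Lemma 3.3, whp all but $o(J)$ of the singular values are at most $C(N/J)^t$. As $t$ is arbitrary,
$$
\omega(z)\le g(\tau(z),\beta)+o_P(1).
$$
Consequently, for every $z\in\partial D$, the random variable
$$
\big(\min\{\omega(z),0\}-\min\{g(\tau(z),\beta),0\}\big)^+
$$
tends to zero in probability. It is also bounded, uniformly in $z$ and $N$.

For the positive part of $\omega$, Lemma 3.2 and the inequality $\log^+x\le x$ give
$$
\mathbb E\big[1_{\mathcal E_0}\,\omega(z)^+\big]\le\frac1{J\log N}+\Big(\frac{\log(3/(\delta\sqrt J))}{\log N}+\frac\beta2-s\Big)^+\longrightarrow0,
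$$
uniformly in $z$. Since $\omega=\omega^++\min\{\omega,0\}$, Fubini's theorem and dominated convergence yield
$$
\operatorname{av}\omega\le-\Phi(\beta)+o_P(1).\tag{3.9}
$$

*Counting the poles.* By Jacobi's identity for complementary minors, $\det\widehat T(z)\cdot\bigwedge^J\widehat T(z)^{-1}$ has polynomial entries in $z$. The function $w(z)+\sum_{\lambda\in\sigma(K)}\log|z-\lambda|$ is thus the logarithm of the norm of a polynomial vector, so it is subharmonic. Its mean value inequality on $D$ reads
$$
w(z_1)-\operatorname{av}w\le\sum_{\lambda\in\sigma(K)\cap D}\log\frac{\operatorname{radius}(D)}{|\lambda-z_1|}.
$$
Whp every summand is at most $C\log N$, because
$$
|\lambda-z_1|^{-1}\le\|(z_1-K)^{-1}\|_{op}=\|\widehat T(z_1)^{-1}G\|_{op}\le CN^{s+2}.
$$
Dividing by $J\log N$ and using (3.8) and (3.9), we obtain
$$
C\,\frac{\mathcal N(D)}J\ge g(t',\beta)+\Phi(\beta)-o_P(1).
$$
By (3.7), $\mathcal N(D)\ge cN^\beta$ whp. This proves (3.6).

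**Step 4: Hausdorff convergence.** Fix $\epsilon>0$. By (a), whp $\sigma(K)$ lies within $\epsilon$ of $\Sigma_s$ and comes within $\epsilon$ of each of the finitely many resonances outside the disc. Choose a finite $\epsilon$-net of $\{|z|\le\rho(s)\}$ consisting of nonzero, nonresonant interior points. By (3.6), whp each of them has an eigenvalue within distance $\epsilon$. In view of (2.3), this proves (c). ∎

**Remark 3.5.** If $\log M/\log N\to\infty$, then (2.4) holds for every $s$. Step 1 uses nothing else about the data, so in this case $\sigma(K)$ converges to $\mathcal R\cup\{0\}$.

**Interpretation.** Within the range of the theorem, a resonance $\lambda$ is isolated in the computed spectrum when $s>\tau(\lambda)$. When $s<\tau(\lambda)$ and $\eta>0$, every neighbourhood of $\lambda$ contains polynomially many eigenvalues. The threshold for resolving $\lambda$ is therefore
$$
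M=N^{2\tau(\lambda)+o(1)}.
$$
Lowering the noise by a fixed factor leaves this exponent unchanged. Letting the dictionary grow faster relative to the data lowers $s$ and hides more resonances.

The hypothesis $\eta>0$ cannot simply be dropped from (b) and (c), since exact equidistant data produce only the resonances [5]. We have not proved that the disc is filled by sampling error alone, that is, in cases (I) and (T) with $\eta=0$. Random nodes with $s\le1$ are also not covered.

### 3.4. Consequences for Residuals

The EDMD matrix for the transfer operator is $L=G^{-1}A^*$. Its eigenvalues are the complex conjugates of those of $K$. It approximates $\mathcal L_h=h^{-1}\mathcal Lh$, the adjoint of $\mathcal K$ with respect to the sampling measure.

**Proposition 3.6.** *Let $s>1$ and $\epsilon>0$. Whp, every eigenpair $(\lambda,f)$ of $L$ satisfies*
$$
\|(\mathcal L_h-\lambda)f\|\le N^{1-s+\epsilon}\|f\|.
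$$

*Proof.* We have $\widehat T(\bar\lambda)^*f=0$, and $|\lambda|\le C$ on $\mathcal E$. By (2.5), whp $\|T(\bar\lambda)^*f\|\le N^{1-s+\epsilon/2}\|f\|$ for all eigenpairs at once.

Let $v=(\lambda-\mathcal L_h)f$, so that $T(\bar\lambda)^*f=\Pi hv$. The adjoint of (2.7) gives $\|(I-\Pi)v\|=O(N^{-\infty})\|f\|$. Hence $\Pi hv=\mathbf G\Pi v+O(N^{-\infty})\|f\|$, and the claim follows from $\mathbf G\ge\min h$. ∎

The kernel residual of [14] is designed as a necessary condition for a small $L^2$ residual. By Proposition 3.6, no such condition with a fixed tolerance can separate the resonances from the disc in this limit.

## 4. Examples

### 4.1. The Doubling Map

For $S(x)=2x$ we have $\rho(t)=2^{-t}$ and $\mathcal R=\{1\}$. With infinite uniform data, the only EDMD eigenvalues are $0$ and $1$. With $M=N^4$ noisy snapshots, the limit is instead
$$
\{|z|\le1/4\}\cup\{1\},
$$
which is the spectrum on $H^{-2}$. The number of eigenvalues of modulus greater than $1/8$ is $N^{2/5+o_P(1)}$.

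### 4.2. A Blaschke Product

The first example of [14] is $\zeta\mapsto\zeta(\zeta-\mu)/(1-\bar\mu\zeta)$ on $|\zeta|=1$. Its resonances are $1$, $\mu^n$ and $\bar\mu^n$ for $n\ge1$ [18]. The map preserves Lebesgue measure, and $|S'|=1+(1-|\mu|^2)/|\zeta-\mu|^2$. Thus
$$
\min|S'|=\frac2{1+|\mu|},\qquad\int\log|S'|=\log\big(1+\sqrt{1-|\mu|^2}\big).
$$
Formula (2.1) and Jensen's inequality give, for $t\ge0$,
$$
\big(1+\sqrt{1-|\mu|^2}\big)^{-t}\le\rho(t)\le\Big(\frac{1+|\mu|}2\Big)^t.
$$
For the value $|\mu|=3/4$ used in [14], the threshold exponent satisfies $1.13\,n\le2\tau(\mu^n)\le4.31\,n$. With exact equidistant data, $M=O(N)$ recovers every resonance [5]. With any fixed positive noise level, the required power of $N$ grows linearly in $n$.

## Appendix A. Proof of Theorem 3.4 for Equidistant Nodes and $1/2<s\le1$

In case (E), for large $N$, the matrix $M^{-1/2}\Psi_X$ is an isometry and $G=\mathbf G=I$. The quadrature error in $A$ is deterministic, and it is $O(N^{-\infty})$ by the proof of Lemma 2.2. We absorb it into $T$. This changes $T^{-1}$ by $O(N^{-\infty})$, so Lemmas 2.3 and 2.4 remain valid. Now
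$$
\widehat T=T+\delta_0\Gamma,\qquad\delta_0=\eta M^{-1/2},
$$
with $\Gamma$ a standard complex Gaussian matrix. Since $\|\Gamma\|_{op}=O_P(\sqrt N)$, the event $\mathcal E$ still holds whp.

The restriction $s>1$ was otherwise used only in Step 1, Step 2 and Lemma 3.3. We replace these three arguments by a second-moment expansion of the determinant, a method also used in [6].

Let $B$ be a deterministic matrix with singular values $b_i$, and put
$$
m_k=k!\sum_{|I|=k}\prod_{i\in I}b_i^2\le\|B\|_F^{2k}.
$$
Set $F=\det(I+\Gamma B)$ and $H=F\,B(I+\Gamma B)^{-1}$. The entries of $H$ are the partial derivatives of $F$ with respect to the entries of $\Gamma$.

By unitary invariance, we may compute second moments with $B$ diagonal. Distinct square-free monomials in the entries of $\Gamma$ are orthonormal, and a monomial of degree $k$ contributes to $k$ partial derivatives. Expanding $F$ in principal minors therefore gives
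$$
\mathbb E|F-1|^2=\sum_{k\ge1}m_k,\qquad\mathbb E\|H-B\|_F^2=\sum_{k\ge2}k\,m_k.\tag{A.1}
$$
If $\|B\|_F\to0$, it follows that
$$
\mathbb E|F-1|^2\le2\|B\|_F^2,\qquad\|B(I+\Gamma B)^{-1}-B\|_F=O_P\big(\|B\|_F^2\big).\tag{A.2}
$$
We apply this to $B_J=\delta_0T(z)^{-1}P_J$. For $t>1/2$, (2.6) gives
$$
\|B_J\|_F^2\le N^{2(t-s)+o(1)}\langle J\rangle^{1-2t},\tag{A.3}
$$
locally uniformly off $\Sigma_t$. When $J=\lceil N^\beta\rceil$, the right side is $N^{2g(t,\beta)+o(1)}$.

*Step 1.* Take $B=B_0$, and $t\in(1/2,s)$ such that $Z'$ avoids $\Sigma_t$. Then $F=\det\widehat T/\det T$. By (A.2), (A.3) and the mean value inequality, $\sup_Z|F-1|\to0$ in probability. Rouché's theorem and Lemma 2.3 give (a).

*Step 2.* Choose $r_0,\beta,t,J$ as before, and take $B=B_0$. Its largest $2J$ singular values are at most $N^C$. Since $B_0-B_J$ has rank at most $2J$, the squares of the remaining ones sum to at most $\|B_J\|_F^2=o(1)$.

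In (A.1), sort the sets $I$ by the number $i$ of their elements among the first $2J$ indices, and use $k!\le(2N+1)^i(k-i)!$. Uniformly on $|z|=r_0$, this gives
$$
\mathbb E|F|^2\le\big(1+(2N+1)N^{2C}\big)^{2J}\sum_{j\ge0}\|B_J\|_F^{2j}\le N^{C'J}.
$$
Hence $\mathbb E\log^+|F|\le CJ\log N$, and (3.5) yields the same upper bound.

*Lemma 3.3.* Keep the parameters in (3.4), and take $B=B_{J_1}$. If both $u$ and $y=(I+W)^{-1}u$ lie in the range of $P_{J_1}$, then $u=(I+\Gamma B)y$. Therefore
$$
\widehat T^{-1}u-T^{-1}u=Xu,\qquad X=\delta_0^{-1}\big(B(I+\Gamma B)^{-1}-B\big).
$$
By (A.2), (A.3) and (3.4), $\|X\|_F\le N^{s-3\kappa+o(1)}$ whp. The threshold in (3.3) is
$$
N^{-\kappa/2}(N/J)^{\tau(z)}=J^{-1/2}N^{s-5\kappa/2+o(1)},
$$
so at most $JN^{-\kappa+o(1)}$ singular values of $X$ exceed it. Requiring also that $u$ be orthogonal to the corresponding right singular vectors gives a subspace $U'$ of codimension $o(J)$ on which (3.3) holds.

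Steps 3 and 4 now apply without change. ∎
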